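# A Short Proof of the Maximum Likelihood Guarantee for Concave Impurity Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a decision tree and quantizing a channel output both require grouping $M$ points of dimension $N$ into $K$ cells of small impurity. Exact minimization is NP-hard. Nguyen, Le and Nguyen showed that a maximum likelihood algorithm is within an explicit factor $R(e^{\max})$ of the optimum for a class of concave impurities that includes entropy and the Gini index. We prove their theorem in full with two short chains of inequalities. The first treats all $K$ at once and replaces their structure theorem for quantizers. The second obtains both the upper and the lower bound on the impurity from one random vector. The only tool is Jensen's inequality. As a by-product, we obtain the factor 2 for the Gini index in time $O(NM)$ for every $K$, without the original search over $\binom NK$ sets of labels.

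**Index Terms:** Impurity, quantization, approximation algorithm, Jensen's inequality, Gini index, entropy.

## I. Introduction

Many tasks in learning and communication replace an observation by one of a few symbols while keeping as much as possible of what it says about a hidden label. The remaining uncertainty is measured by an impurity function. Minimizing it is NP-hard already for the Gini index [2], so one looks for algorithms with a proven approximation factor.

Laber *et al.* [3] obtained constant factors for $K=2$. For general $K$, Cicalese *et al.* [4], [5] obtained the factor $O(\log^2\min\{N,K\})$ for entropy. For the Gini index, their linear-time algorithm has factor 2 if $K\ge N$ and factor 3 if $K<N$. Nguyen, Le and Nguyen [1, Theorem 5] proved a guarantee for all $K$ and a whole class of impurities. It is expressed through $e^{\max}$, the best probability of guessing the label after quantization.

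The proof in [1], which is the only proof of this general guarantee that we know, rests on three theorems. An upper bound on the impurity is obtained from three successive applications of Jensen's inequality. A lower bound is obtained by comparing each posterior probability with the largest one and then averaging. A structure theorem describes the quantizers that attain $e^{\max}$. It uses an exchange argument for $K=N$ and an induction on merged cells for $K>N$, and the case $K<N$ is inferred from its converse part. There is also a short argument in [4, Lemmas 6 and 7], but it gives only the factor 2 for the Gini index with $K\ge N$.

This paper makes three contributions:

- We show that the structure theorem is not needed. One direct comparison proves that the algorithm attains $e^{\max}$, with no case distinction, exchange argument or induction (Theorem 1).
- We derive both impurity bounds, and hence the full guarantee, from one chain of three inequalities for a shuffled posterior vector (Theorem 2).
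- We use the same comparison to reduce the $\binom NK$ candidate quantizers to two while keeping the factor 2 for the Gini index (Theorem 4).

Bounds between impurity and error probability are classical, and we claim no novelty for them. They go back to Fano's inequality; see also Cover and Hart [6], Ben-Bassat [7], Feder and Merhav [8], and Morales and Vajda [9]. The devices we combine are also known. Averaging over permutations is standard in majorization theory, which Sakai [10] applies to Fano-type inequalities. The mean squared norm of the posterior is Devijver's Bayesian distance [11], and we use it as in the usual proof that Shannon entropy is at least collision entropy. Theorem 1 is a reassignment step of the kind used by Lloyd [12].

Section II states the problem and Section III treats the algorithm. Section IV proves the guarantee. Section V gives the faster algorithm and is not needed for the main proof. Section VI concludes.

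## II. Problem Formulation

A label $X$ takes $N\ge2$ values and a data point $Y$ takes $M$ values. Their joint distribution $p(x,y)$ is given. A *quantizer* $Q$ assigns each data point to one of at most $K$ cells. With $Z=Q(Y)$, its impurity is

$$I_Q=\sum_z p(z)\sum_x f\big(p(x|z)\big),$$

where cells of probability zero are omitted. We write $Q^*$ for a quantizer of least impurity. As in [1], we assume the following:

- The function $f:[0,1]\to[0,\infty)$ is concave.
- We have $f(0)=0$ and $f(t)=t\,l(t)$ for $t>0$, where $l$ is convex on $(0,1]$.

The function $l$ is then non-increasing, because concavity and $f(0)=0$ give $f(s)\ge (s/t)f(t)$ for $0<s\le t$.

**Examples.** Entropy corresponds to $l(t)=-\log t$, with logarithms to base 2. The Gini index corresponds to $l(t)=1-t$.

## III. The Maximum Likelihood Algorithm

Define

$$e_Q=\sum_z\max_x p(x,z),\qquad e^{\max}=\max_Q e_Q .$$

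Thus $e_Q$ is the success probability of the best guess of $X$ from $Z$.

Call a set $A$ of labels *admissible* if $|A|=\min\{K,N\}$. The quantizer $Q_A$ has one cell for each label in $A$, and it sends $y$ to a label $x\in A$ that maximizes $p(x,y)$. Ties are broken arbitrarily within $A$. In this notation, the algorithm of [1] reads as follows.

> **Algorithm 1** (Maximum likelihood [1]).
> 1. For every admissible $A$, construct $Q_A$ and compute $e_{Q_A}$.
> 2. Return a quantizer $\widehat Q$ among these with the largest value.

We also write

$$F(A)=\sum_y\max_{x\in A}p(x,y)=\Pr[X=Q_A(Y)].$$

**Theorem 1. (Value of the algorithm)** For every $K$,

$$e_{\widehat Q}=e^{\max}=\max_{A\text{ admissible}}F(A).$$

*Proof.* Let $Q$ attain $e^{\max}$, and let $g(z)$ be a most likely label in its cell $z$. At most $\min\{K,N\}$ labels are chosen, so some admissible $A$ contains them all. Then

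$$e^{\max}=\sum_y p\big(g(Q(y)),y\big)\le F(A)\le e_{Q_A}\le e_{\widehat Q}\le e^{\max}. \tag{1}$$

The first inequality holds term by term. The second holds for every admissible $A$, because guessing the name of the cell is no better than the best guess. The last two hold by definition. ∎

**Remark 1.** For $K<N$, the argument in [1] invokes the converse in its Theorem 3(a), which says that when $K=N$ every quantizer attaining $e^{\max}$ is a maximum likelihood quantizer. This needs qualification: if one label is the most likely at every data point, then all quantizers attain $e^{\max}$. The chain (1) uses no converse.

## IV. Approximation Analysis

### A. The general guarantee

Let

$$u(e)=f(e)+(N-1)f\Big(\frac{1-e}{N-1}\Big),\qquad R(e)=\frac{u(e)}{l(e)}.$$

The next statement is the main theorem of [1], for the whole class of impurities in Section II.

**Theorem 2. ($R(e^{\max})$-approximation)** For every $K$,

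$$l(e^{\max})\le I_{Q^*}\le I_{\widehat Q}\le u(e^{\max}).$$

In particular, $I_{\widehat Q}\le R(e^{\max})\,I_{Q^*}$ whenever $l(e^{\max})>0$.

*Proof.* Fix any quantizer $Q$. Draw a cell $Z$ and list the $N$ numbers $p(x|Z)$ as $V_1,\dots,V_N$, with a largest one first and the others in uniformly random order. Then $\mathbb EV_1=e_Q$. The entries sum to 1, so by symmetry $\mathbb EV_i=(1-e_Q)/(N-1)$ for $i\ge2$. Therefore

$$
\begin{aligned}
l(e^{\max})&\overset{(a)}{\le} l\Big(\mathbb E\sum_iV_i^2\Big)\overset{(b)}{\le}\mathbb E\sum_iV_i\,l(V_i)=I_Q\\
&=\sum_i\mathbb Ef(V_i)\overset{(c)}{\le}\sum_if(\mathbb EV_i)=u(e_Q).
\end{aligned}\tag{2}
$$

Here (a) holds because $l$ is non-increasing and $\mathbb E\sum_iV_i^2\le\mathbb EV_1\le e^{\max}$. Step (b) is Jensen's inequality for the convex function $l$, with weights $V_i$ of total mass $\mathbb E\sum_iV_i=1$; zero entries have no weight and are omitted. Step (c) is Jensen's inequality for the concave function $f$.

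Apply the first line of (2) to $Q^*$ and the second to $\widehat Q$, for which $e_{\widehat Q}=e^{\max}$ by (1). ∎

**Remark 2. (Zero denominator)** If $l(e^{\max})=0$, the algorithm is exact. Indeed, either $e^{\max}=1$ and $f(1)=0$, or the non-negative concave function $f$ vanishes at an interior point and hence everywhere. In both cases $u(e^{\max})=0$.

**Remark 3. (Tightness)** The factor cannot be lowered at $e^{\max}=1/m$, for any integer $2\le m\le N$. Let $Y$ be uniform over the pairs $(x,B)$, where $B$ is a set of $m$ labels and $x\in B$. Given $Y=(x,B)$, let $X$ be uniform on $B$. Take $K\ge\max\{N,\binom Nm\}$, so that $e^{\max}=1/m$. Grouping the points by $B$ gives impurity $l(1/m)$. Algorithm 1 may break ties by grouping them by $x$, which gives $u(1/m)$.

### B. Entropy and the Gini index

The explicit guarantees in [1, Theorems 6–8] follow by substitution. Let $H$ denote the binary entropy function.

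**Theorem 3. (Explicit factors)** Put $e=e^{\max}$. If $e=1$, Algorithm 1 is exact for both impurities. If $e<1$, the following hold.

- For the Gini index,
$$R(e)=1+e-\frac{1-e}{N-1}\le1+e\le2 .$$
- For entropy,
$$R(e)=\frac{H(e)+(1-e)\log(N-1)}{-\log e}.$$
Moreover, $R(e)<\log^2N$ whenever $N\ge2^{S(e)}$, where
$$S(e)=\frac{1-e+\sqrt{(1-e)^2-4H(e)\log e}}{-2\log e}.$$

*Proof.* The case $e=1$ is Remark 2. The formulas for $R$ result from inserting $l(t)=1-t$ and $l(t)=-\log t$ into its definition. Finally, $S(e)$ is the larger root of the convex quadratic $(-\log e)t^2-(1-e)t-H(e)$. Hence $\log N\ge S(e)$ implies

$$(-\log e)\log^2N\ge H(e)+(1-e)\log N>u(e).\qquad∎$$

## V. An Enhanced Algorithm for the Gini Index

When $K<N$, Algorithm 1 examines $\binom NK$ quantizers. For the factor 2 it is enough to examine two. Write $t^+=\max\{t,0\}$ and define

$$d(x,y)=2p(x,y)-p(y),\qquad w(x)=\sum_yd(x,y)^+,\qquad w(A)=\sum_{x\in A}w(x).$$

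Distinct labels $x,x'$ satisfy

$$d(x,y)+d(x',y)\le0, \tag{3}$$

so each $y$ has at most one label with $d(x,y)>0$.

> **Algorithm 2** (Two candidates).
> 1. Let $A$ consist of $\min\{K,N\}$ labels of largest weight $w$, and let $a$ be a label of least weight in $A$.
> 2. Construct $Q_A$.
> 3. Construct $Q'$ as follows. If some $x\in A\setminus\{a\}$ has $d(x,y)>0$, send $y$ to cell $x$. Send all other points to cell $a$.
> 4. Return whichever of $Q_A$ and $Q'$ has the smaller Gini impurity.

**Theorem 4. (Linear-time 2-approximation)** For every $K$, Algorithm 2 returns a quantizer whose Gini impurity is at most $2(1-e^{\max})\le2I_{Q^*}$.

*Proof.* For the Gini index, $1-I_Q=\sum_zp(z)\sum_xp(x|z)^2$. Each cell contributes a non-negative amount to this sum. Since $t^2\ge2t-1$, the contribution of cell $z$ is also at least $\sum_{y:Q(y)=z}d(x,y)$, for any label $x$. Use the name of each cell as its label, and discard the contribution of cell $a$ of $Q'$. This gives

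$$1-I_{Q_A}\ge2F(A)-1,\qquad 1-I_{Q'}\ge w(A)-w(a). \tag{4}$$

By Theorem 1, some admissible $B$ has $F(B)=e^{\max}$. If $B=A$, then (4) gives $I_{Q_A}\le2(1-e^{\max})$.

Otherwise choose $s\in A\setminus B$. For every $y$,

$$\max_{x\in B}d(x,y)\le\sum_{x\in B}d(x,y)^+-d(s,y)^+ .$$

This is immediate if $d(s,y)\le0$. If $d(s,y)>0$, the left side is at most $-d(s,y)$ by (3), so it holds again. Summing over $y$, we obtain

$$2e^{\max}-1\le w(B)-w(s)\le w(A)-w(a)\le1-I_{Q'},$$

where the second inequality follows from the choice of $A$ and $a$, and the third from (4). Thus $I_{Q'}\le2(1-e^{\max})$.

Finally, $1-e^{\max}=l(e^{\max})\le I_{Q^*}$ by Theorem 2. ∎

**Time complexity of Algorithm 2.** The weights, the two quantizers and their impurities take $O(NM)$ arithmetic operations. Selecting a prescribed number of largest elements from $N$ numbers takes $O(N)$ operations [13]. The total is $O(NM)$.

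**Remark 4.** For general $K<N$, the best earlier linear-time factor that we know is 3 [4], [5]. Theorem 4 gives the constant 2, but we do not claim the finer factor $R(e^{\max})$ for Algorithm 2.

## VI. Conclusion

The maximum likelihood guarantee follows from the two chains (1) and (2). The first uses only the fact that $K$ cells need at most $K$ guesses. The second applies Jensen's inequality once in each direction to a shuffled posterior. For the Gini index, the same viewpoint gives the factor 2 in linear time for any number of cells.
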